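# Identifying Behavioral Types by Splitting Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kops, Manzini, Mariotti and Pasichnichenko show that the distribution of behavioral types behind aggregate choice shares is generically identifiable exactly when the types can be matched to distinct alternatives. A unique matching makes identification global, and the absence of a matching makes its failure structural. We give a simpler proof of this theorem. One induction, using only the definition of linear independence, settles the global and structural claims together. One polynomial settles the generic claim. No minors, permutation expansions or marriage theorem are needed. We also give short proofs of two companion results on the type-state model, one of which requires a correction.

**JEL codes:** C02, D81, D91

**Keywords:** stochastic choice, identification, matchings, zero patterns.

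## 1 Introduction

Market shares pool the decisions of people who choose in different ways. A behavioral theory sorts these people into types and rules out some alternatives for each type. When do such exclusions make the types different enough for their proportions to be recovered?

Think of a retailer whose customers include brand loyalists and bargain hunters. If both groups only ever buy the same product, sales cannot reveal their relative sizes. If each buys a product of its own, sales reveal them exactly. Most theories lie between these extremes.

Kops *et al.* [9] study the question in the model

$$p=M\pi, \tag{1}$$

where $p$ lists the observed shares, $\pi$ is the distribution of types, and each column of $M$ holds the choice probabilities of one type. Their main result, Theorem 1 of [9], answers it in terms of matchings, which give each type a different alternative that it may choose.

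We prove all three parts of that theorem by a more elementary argument. Split the alternatives open to one type into two groups. Every matching uses exactly one group, so if there is at most one matching, some group is unused. By induction, that group can be discarded without affecting the independence of the columns. Eventually every type has a single alternative, and the claim is evident.

Section 3 presents this result. Section 4, which is independent of it, treats the combinatorial and algebraic characterizations of generic identification in the type-state model (Theorems 4 and 9 of [9]).

### 1.1 Related literature

The linear algebra behind the theorem is classical. Edmonds [3] equates the generic rank of a zero pattern with the size of its largest matching. Čulík [2] and Vrba [11] characterize the square patterns that force singularity or nonsingularity, and Hershkowitz and Schneider [7] characterize the patterns that determine the rank. The earlier proofs known to us follow two routes.

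The first, taken in [9], expresses rank through square submatrices and expands their determinants over permutations. Weaver [12, Proposition 1.5] gives a recent argument of this kind. The route is short once the minor criterion for rank and the Leibniz formula are in place. Our proof needs neither.

The second obtains a matching from independent columns through Hall's theorem [6], as recalled by Joó [8], or through matroid arguments, as in Aharoni and Guo [1]. A unique matching then calls for a separate argument, based on triangular forms or alternating cycles (see Golumbic *et al.* [5]). Our proof uses no theorem about matchings and handles both cases at once.

Several ingredients are borrowed. Shrinking sets to singletons is the strategy of Rado's proof of Hall's theorem [10], and replacing one column at a time is the idea of the Steinitz exchange lemma. Evaluating a polynomial at the 0–1 matrix of a matching is done in [9]; we apply it to the standard Gram determinant. The polynomial null vector used for Section 4.2 comes from Kronecker's theory of singular pencils (Gantmacher [4, Chapter XII]). Our contribution to the main theorem is the joint induction in Lemma 1. We have not seen it elsewhere, though so elementary an argument may have been noticed before.

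## 2 Framework and definitions

There are $r$ types, forming a set $T$, and $n$ alternatives, forming a set $X$. We write $t\wedge x$ if type $t$ may choose $x$, and assume that each type may choose something. The unit vector of alternative $x$ is $\mathbf e^x$.

Let $L$ be the affine space of real $n\times r$ matrices whose columns sum to one and which satisfy $M(x,t)=0$ unless $t\wedge x$. A matrix in $L$ is *admissible* if $M(x,t)>0$ whenever $t\wedge x$. Admissible matrices form a nonempty open subset of $L$. A *parameter* is a pair $(M,\pi)$ with $M$ admissible and $\pi$ a probability vector.

**Definition 1.** The type distribution is *identified at* $(M,\pi)$ if no other probability vector $\pi'$ satisfies $M\pi'=M\pi$. It is:

- *globally identifiable* if it is identified at every parameter;
- *generically identifiable* if it is identified outside the zero set of a nonzero polynomial in the free coordinates of $(M,\pi)$;
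- *structurally non-identifiable* if it is identified at no parameter with $\pi$ strictly positive.

The last property excludes the second, since a nonzero polynomial cannot vanish on a nonempty open set.

**Observation.** If the columns of $M$ are independent, every $\pi$ is identified. If they are dependent, no strictly positive $\pi$ is identified.

The first claim is immediate. For the second, take $\mathbf w\neq\mathbf 0$ with $M\mathbf w=\mathbf 0$. Summing the rows shows that the entries of $\mathbf w$ sum to zero. For small $\varepsilon>0$, the vector $\pi+\varepsilon\mathbf w$ is thus another distribution with the same shares.

*Remark 1.* Definition 1 spells out two conventions implicit in the proof in [9], which equates identification with independence of the columns. The theorem would be false without either.

First, $M$ is held fixed when distributions are compared. If two types may each choose either of two alternatives, a matching exists, yet setting both columns equal to $p$ makes every $\pi$ fit the data.

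Second, structural failure refers to populations in which every type is present. If two types choose only $x$ and a third chooses only $y$, there is no matching, yet $\pi=(0,0,1)$ is identified.

## 3 Characterizing identifiability by splitting

**Definition 2.** A *matching* is a one-to-one map $m:T\to X$ with $t\wedge m(t)$ for every type $t$.

**Theorem 1** (Kops *et al.* [9, Theorem 1]). *The type distribution is:*

*(i) generically identifiable if and only if there is a matching;*

*(ii) globally identifiable if there is exactly one matching;*

*(iii) structurally non-identifiable if there is no matching.*

*Proof.* See Appendix A.2. ∎

Parts (ii) and (iii) are the two halves of one fact. For any real $n\times r$ matrix $N$, let $\mu(N)$ count the one-to-one maps $m:T\to X$ with $N(m(t),t)\ne0$ for all $t$. When $N$ is admissible, this is the number of matchings.

**Lemma 1.** *Suppose that $\mu(N)\le1$. Then the columns of $N$ are independent if and only if $\mu(N)=1$.*

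*Proof.* See Appendix A.1. ∎

Proving the two halves together saves work, because the case of no matching is exactly what allows an unused part of a column to be discarded. The following example traces the induction.

**Example 1.** Take the pattern of [9, Example 1], with rows $x,y,z$ and dots for positive entries:

$$
\begin{pmatrix}\bullet&\bullet&\bullet\\0&0&\bullet\\0&\bullet&\bullet\end{pmatrix}
\longrightarrow
\begin{pmatrix}\bullet&\bullet&0\\0&0&\bullet\\0&\bullet&0\end{pmatrix}
\longrightarrow
\begin{pmatrix}\bullet&0&0\\0&0&\bullet\\0&\bullet&0\end{pmatrix}.
$$

No matching sends the third type into $\{x,z\}$, so that part of its column is discarded. No matching sends the second type to $x$, so that entry goes too. Neither step affects independence, and the last matrix plainly has independent columns.

## 4 The type-state framework

Now a state $a$ is drawn from a finite set $A$ with probability $f(a)$, and type $t$ then chooses $c_t(a)\in X$. Thus

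$$M=\sum_{a\in A}f(a)M^a,$$

where column $t$ of $M^a$ is $\mathbf e^{c_t(a)}$. Definition 1 and the Observation apply with $(f,\pi)$ as the parameter.

### 4.1 Identification via state-matchings

A *state-matching* is a pair $(m,\gamma)$, where $\gamma:T\to A$ and the map $m(t)=c_t(\gamma(t))$ is one-to-one. Its *usage* records how many types $\gamma$ sends to each state. For a set $R$ of $r$ alternatives, let $\mathcal S_R$ consist of the state-matchings with $m(T)=R$. Once $T$ and $R$ are ordered, each such $m$ is a permutation and has a parity.

**Theorem 2** (Kops *et al.* [9, Theorem 4]). *The type distribution is generically identifiable if and only if some $\mathcal S_R$ is nonempty and cannot be partitioned into pairs of equal usage and opposite parity. Otherwise it is structurally non-identifiable.*

*Proof.* See Appendix A.3. ∎

Parity is part of this statement, so determinants are the natural tool. Here our proof only condenses the one in [9].

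### 4.2 Identification via nullspaces

Let $A=\{a,b\}$ and $n=r$. The split between alternatives $x$ and $y$ is *typical* of $S\subseteq T$ if $\mathbf e^x-\mathbf e^y$ lies in the span of the columns of $M$ indexed by $S$. Call $(\mathbf x,\mathbf y,\mathbf z)$ a *test triple* if $\mathbf x\in\operatorname{Null}(M^a)$ and $\mathbf y\in\operatorname{Null}(M^b)$ are nonzero and $\mathbf z$ is orthogonal to both.

**Theorem 3** (corrected form of [9, Theorem 9]). *The following are equivalent.*

*(i) The type distribution is generically identifiable.*

*(ii) For almost every $f$, every test triple satisfies $M\mathbf z\ne M^a\mathbf y+M^b\mathbf x$.*

*(iii) For almost every $f$, whenever $t\neq t'$ and $c_t(a)=c_{t'}(a)$, the split between $c_t(b)$ and $c_{t'}(b)$ is not typical of $T\setminus\{t\}$.*

*Proof.* See Appendix A.4. ∎

Condition (iii) forces $c_t(b)\ne c_{t'}(b)$, since the zero vector lies in every span. By the symmetry of (i), the two states may be interchanged. In [9] the condition has $T\setminus\{t,t'\}$ in place of $T\setminus\{t\}$, and (i) is deduced from (ii) by way of it. That version is too weak.

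**Example 2.** Take the matrices in the second part of [9, Example 9]:

$$
M^a=\begin{pmatrix}1&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
M^b=\begin{pmatrix}0&1&1\\1&0&0\\0&0&0\end{pmatrix}.
$$

Only the first two types agree in state $a$, and they differ in state $b$. Their split has entries of both signs, so it is not a multiple of the nonnegative third column of $M$. The condition with $T\setminus\{t,t'\}$ therefore holds. Yet $M$ has a zero row and is singular for every $f$.

## 5 Concluding remarks

The matching characterization rests on two facts: splitting a column divides the matchings between its parts, and adding to a column a combination of the others does not affect independence. A determinant enters the proof of Theorem 1 only to supply the polynomial that the definition of genericity requires. We have not treated the parity conditions for global identification in [9], nor its results on several choice occasions.

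## A Proofs

### A.1 Proof of Lemma 1

We use induction on the number of nonzero entries of $N$. If no column has two nonzero entries, both sides of the equivalence say that the columns are nonzero multiples of distinct unit vectors.

Otherwise, write some column as $\mathbf u+\mathbf v$, where $\mathbf u$ and $\mathbf v$ are nonzero and have disjoint supports. Let $N_{\mathbf u}$ and $N_{\mathbf v}$ be $N$ with that column replaced by $\mathbf u$ and by $\mathbf v$. Both have fewer nonzero entries than $N$, and

$$\mu(N_{\mathbf u})+\mu(N_{\mathbf v})=\mu(N)\le 1 .$$

We may thus assume that $\mu(N_{\mathbf v})=0$ and $\mu(N_{\mathbf u})=\mu(N)$. By induction, $N_{\mathbf v}$ has dependent columns, so either the unchanged columns are dependent or $\mathbf v$ lies in their span. In both cases, $N$ has independent columns if and only if $N_{\mathbf u}$ does. By induction again, this happens if and only if $\mu(N_{\mathbf u})=1$, that is, $\mu(N)=1$. ∎

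### A.2 Proof of Theorem 1

Lemma 1 and the Observation give (ii) and (iii), and (iii) gives the "only if" part of (i).

For the "if" part, let $m$ be a matching and let $P\in L$ have columns $\mathbf e^{m(t)}$. Then $P^{\top}P=I$, so $\det(M^{\top}M)$ is a nonzero polynomial on $L$. Outside its zero set, $M^\top M$ is invertible, so $M\pi$ determines $\pi$. ∎

### A.3 Proof of Theorem 2

Let $M_R$ consist of the rows of $M$ in $R$. Column $t$ of $M$ is $\sum_a f(a)\mathbf e^{c_t(a)}$, so linearity in each column gives

$$\det M_R=\sum_{(m,\gamma)\in\mathcal S_R}\operatorname{sgn}(m)\prod_{t\in T}f(\gamma(t)).$$

The coefficient of a monomial is the number of even state-matchings of the corresponding usage minus the number of odd ones. Hence $R$ meets the stated condition exactly when $\det M_R$ is a nonzero polynomial.

If some $R$ does, this polynomial is homogeneous and so cannot vanish on the whole simplex. Outside its zero set, the columns of $M$ are independent. If no $R$ does, $M$ has no nonzero $r\times r$ minor, and its columns are dependent for every $f$. The Observation completes the proof. ∎

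### A.4 Proof of Theorem 3

We may restrict attention to positive $\alpha=f(a)$ and $\beta=f(b)$. Call a type *pooled* if another type makes the same choice in state $a$. For a test triple,

$$M^a\mathbf y+M^b\mathbf x=M(\mathbf x/\beta+\mathbf y/\alpha).$$

If $c_t(a)=c_{t'}(a)$, columns $t$ and $t'$ of $M$ differ by $\beta(\mathbf e^{c_t(b)}-\mathbf e^{c_{t'}(b)})$. After rescaling $\mathbf x$ and $\mathbf y$, the requirements in (ii) and (iii) at a given $f$ therefore become:

- (ii′) no test triple satisfies $M(\mathbf x+\mathbf y+\mathbf z)=\mathbf 0$;
- (iii′) no pooled type has its column in the span of the other columns.

By the Observation, (i) holds exactly when $\det(M^a+sM^b)$ is a nonzero polynomial in $s=\beta/\alpha$.

*Suppose that (i) holds.* Then $M$ is invertible for almost every $f$, and (iii′) is immediate at any such $f$. A violation of (ii′) would give $\mathbf x+\mathbf y+\mathbf z=\mathbf 0$, hence $\mathbf z=\mathbf 0$ by orthogonality. But then $\mathbf x=-\mathbf y$ would be a nonzero null vector of both $M^a$ and $M^b$, and so of $M$.

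*Suppose that (i) fails.* Then $M^a+sM^b$ has a nonzero null vector over the field of rational functions in $s$. Clearing denominators and dividing by a power of $s$, we obtain

$$(M^a+sM^b)\,\mathbf w(s)=\mathbf 0,\qquad \mathbf w(s)=\sum_{j=0}^{d}s^j\mathbf w_j,\qquad \mathbf w_0,\mathbf w_d\ne\mathbf 0 .$$

The lowest and highest coefficients give $M^a\mathbf w_0=\mathbf 0$ and $M^b\mathbf w_d=\mathbf 0$.

Choose a type $t$ at which $\mathbf w_0$ is nonzero. Row $c_t(a)$ of $M^a\mathbf w_0=\mathbf 0$ shows that $t$ is pooled. Coordinate $t$ of $\mathbf w(s)$ is a nonzero polynomial, so (iii′) fails for all but finitely many $s$.

If $\mathbf w_0$ and $\mathbf w_d$ are parallel, the test triple $(\mathbf w_0,-\mathbf w_0,\mathbf 0)$ violates (ii′) for every $s$. Otherwise, project orthogonally onto their span to write

$$\mathbf w(s)=g(s)\mathbf w_0+h(s)\mathbf w_d+\mathbf z(s),\qquad \mathbf z(s)\perp\mathbf w_0,\mathbf w_d .$$

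Projection is linear, so $g$ and $h$ are polynomials. The constant term of $g$ and the coefficient of $s^d$ in $h$ both equal one. For all but finitely many $s$, the three summands thus form a test triple that violates (ii′). Hence both (ii) and (iii) fail. ∎

## References

[1] Aharoni, Ron and He Guo (2023) "Tight Infinite Matrices," *arXiv*: 2301.10312.

[2] Čulík, Karel (1960) "The Absolute Rank of a Square Matrix" (in Russian), *Časopis pro pěstování matematiky* 85: 457–464.

[3] Edmonds, Jack (1967) "Systems of Distinct Representatives and Linear Algebra," *Journal of Research of the National Bureau of Standards* 71B: 241–245.

[4] Gantmacher, Felix R. (1959) "The Theory of Matrices," Vol. 2, Chelsea, New York.

[5] Golumbic, Martin C., Tirza Hirst, and Moshe Lewenstein (2001) "Uniquely Restricted Matchings," *Algorithmica* 31: 139–154.

[6] Hall, Philip (1935) "On Representatives of Subsets," *Journal of the London Mathematical Society* 10: 26–30.

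[7] Hershkowitz, Daniel and Hans Schneider (1993) "Ranks of Zero Patterns and Sign Patterns," *Linear and Multilinear Algebra* 34: 3–19.

[8] Joó, Attila (2024) "A Note on Matching Variables to Equations," *arXiv*: 2401.00724.

[9] Kops, Christopher, Paola Manzini, Marco Mariotti, and Illia Pasichnichenko (2026) "Identifying Behavioral Types," *arXiv*: 2602.10756.

[10] Rado, Richard (1967) "Note on the Transfinite Case of Hall's Theorem on Representatives," *Journal of the London Mathematical Society* 42: 321–324.

[11] Vrba, Antonín (1973) "An Application of Halls' Theorems to Matrices," *Časopis pro pěstování matematiky* 98: 288–291.

[12] Weaver, Nik (2026) "Linear and Matrix Generalizations of Some Combinatorial Min-Max Theorems," *arXiv*: 2605.30048.
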